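# How many tuning parameters does sparse prediction need? Bounds for sums of coordinate-separable penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wainwright and Jordan showed that on some designs, least squares with a coordinate-separable penalty has a local minimum with the slow $1/\sqrt n$ prediction rate, even if an oracle chooses the regularization parameter. We ask how many such parameters it takes to escape. Our estimators use a nonnegative combination of $q$ separable penalties, which may depend on the design. An oracle who knows the regression vector and the Gaussian noise chooses all $q$ coefficients.

With $d=n$ covariates, fixed sparsity $k\ge4$, unit noise level and unit $\ell_1$-radius, the answer is of order $\log\log n$. The worst-case risk stays of order $\sqrt{(\log n)/n}$ for every $q\le\log_2\log_2n-3$. On the other hand, for every design, $O(k2^k\log\log n)$ weighted $\ell_1$-norms attain the fast rate. For $4\le k\le\sqrt n$ and no radius constraint, the number of parameters needed for the fast rate is of order $\min\{2^{\Theta(k)}\log\log n,\ k\log n\}$.

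The lower bounds concern every minimizer when the penalties are convex, and the worst local minimizer otherwise. The fast rate is also attained by a data-driven tuning rule, which uses exhaustive search. Both directions rest on an extremal problem for families of orderings.

## 1 Introduction

Many regression procedures carry more than one tuning parameter. The elastic net has two, and methods that penalize groups of covariates differently have one per group. A lower bound for a class of penalized estimators is most convincing if it cannot be evaded by adding a few such parameters. This paper determines how many are needed to evade the slow-rate lower bound for sparse prediction.

We observe
$$y=X\theta^*+w,\qquad w\sim N(0,\sigma^2I_n),$$
where $X\in\mathbb R^{n\times d}$ is fixed and its columns have Euclidean norm at most $\sqrt n$. The vector $\theta^*$ belongs to the set $\mathbb B_0(k)$ of vectors with at most $k$ nonzero entries, and possibly to the $\ell_1$-ball $\mathbb B_1(R)$. The loss is $\frac1n\|X(\widehat\theta-\theta^*)\|_2^2$.

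Best subset selection attains the *fast rate* $\sigma^2k\log(ed/k)/n$ on every design [15]. The Lasso attains it, up to the form of the logarithm, under a restricted eigenvalue condition [4]. For general designs its guarantee is the *slow rate* $\sigma R\sqrt{(\log d)/n}$.

### 1.1 Lower bounds for one tuning parameter

Foygel and Srebro [10] and Dalalyan, Hebiri and Lederer [7] gave designs on which the Lasso is slow for every value of its parameter. Bellec [2] proved design-specific lower bounds, including bounds for data-driven tuning.

The closest work to ours is that of Zhang, Wainwright and Jordan [19]. They consider the criterion $\frac1n\|y-X\theta\|_2^2+\lambda\rho(\theta)$, with $\rho$ any coordinate-separable penalty. For $d\ge n$, $k\ge2$ and $R\ge8\sigma/\sqrt n$, they construct a design on which some local minimum has risk at least a constant times $\min\{\sigma^2,\sigma R/\sqrt n\}$. The infimum over $\lambda$ lies inside their expectation, so the bound survives tuning by an oracle who knows $\theta^*$ and $w$.

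Their proof places the signal on the pair of coordinates that $\rho$ penalizes most. Any $\lambda$ small enough to let that pair through then admits noise everywhere else. With two penalties this argument fails, because the most heavily penalized pair changes with the tuning parameters. With $d$ parameters the conclusion itself fails, because the oracle can penalize exactly the coordinates outside the support.

Kelner, Koehler, Meka and Rohatgi [13] prove lower bounds against polynomially long lists of preconditioned Lasso programs, for noiseless recovery at polylogarithmic sparsity. Their lists are fixed in advance, and combinations of the listed penalties are not considered.

### 1.2 Several tuning parameters

Sums of separately tuned penalties are common in practice [6, 20]. Feng and Simon [9] bound the cost of selecting many parameters by validation, relative to the best choice of those parameters, and find that it is often small. Our question is complementary: how good can the best choice be?

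### 1.3 Main results of this paper

We study the criterion
$$L(\theta;\lambda)=\frac1n\|y-X\theta\|_2^2+\sum_{l=1}^q\lambda_l\,\rho^l(\theta),\qquad\lambda\in[0,\infty)^q,\tag{1}$$
with coordinate-separable $\rho^1,\dots,\rho^q$ and oracle tuning. For large $d=n$, the results are as follows.

- For $k\ge4$ and $R=\sigma$, as many as $\log_2\log_2n-3$ parameters improve on the ordinary Lasso by at most a constant factor in the worst case (Corollary 1).
- On every design, $O(\min\{k2^k\log\log n,\ k\log n\})$ weighted $\ell_1$-norms attain the fast rate (Theorem 3 and Proposition 1).
- For $4\le k\le\sqrt n$ and unrestricted radius, the worst-case risk is at least of order $\sigma^2n^{-1/10}$ until $q$ reaches a constant times $\min\{2^{k/36}\log\log n,\ k\log n\}$ (Corollary 2).

The same mechanism gives both directions. Each penalty ranks the coordinates by how strongly it penalizes them. If the oracle lowers every $\lambda_l$ enough to free the support of $\theta^*$, it also frees each coordinate that lies below some support coordinate in every ranking. Those coordinates fit noise, while all the others can be suppressed. Extra parameters therefore act as a screening step, and the number of surviving coordinates is a combinatorial quantity.

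Section 2 defines the risk and this quantity. Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open. Two auxiliary lemmas and the combinatorial estimates are proved in the appendices.

## 2 Background and problem set-up

Throughout, $1\le k\le d$ and $[N]=\{1,\dots,N\}$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants.

### 2.1 Least squares with several separable regularizers

Let $\mathcal F$ be the class of functions $\rho(\theta)=\sum_{j=1}^d\rho_j(\theta_j)$ in which each $\rho_j:\mathbb R\to\mathbb R$ is even, vanishes at zero, is nondecreasing on $[0,\infty)$, and is lower semicontinuous. This is the class of [19], with semicontinuity added so that minima are attained. We take $\rho^1,\dots,\rho^q\in\mathcal F$ in (1), which covers the following examples.

**Mixed penalties.** The elastic net has $q=2$. More generally, one may combine $\ell_0$, bridge, SCAD and MCP penalties, each with its shape fixed in advance.

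**Group-specific tuning.** One may split the covariates into $q$ groups, possibly overlapping, and give each group its own Lasso or ridge parameter.

**Competing weightings.** One may compute $q$ weight vectors from $X$ by any method, and use a weighted Lasso with any nonnegative combination of them.

Let $\widehat\Theta_\lambda$ be the set of local minima of $L(\cdot;\lambda)$. As in [19], the design satisfies the $\gamma$-RE condition if
$$\tfrac1n\|X\theta\|_2^2\ge\gamma\|\theta\|_2^2\quad\text{whenever }\|\theta_{S^c}\|_1\le3\|\theta_S\|_1\text{ for some }|S|=k.$$
We allow $\gamma\in[0,1]$ and $R\in(0,\infty]$, so that $\gamma=0$ and $R=\infty$ impose no restriction. The *worst-case oracle risk* is
$$\mathcal R_q=\sup_X\ \inf_{\rho^1,\dots,\rho^q\in\mathcal F}\ \sup_{\theta^*\in\mathbb B_0(k)\cap\mathbb B_1(R)}\mathbb E\Big[\inf_{\lambda\in[0,\infty)^q}\ \sup_{\theta\in\widehat\Theta_\lambda}\frac1n\|X(\theta-\theta^*)\|_2^2\Big].\tag{2}$$
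Here $X$ ranges over column-normalized designs satisfying the $\gamma$-RE condition. Values of $\lambda$ with no local minimum are excluded. Expectations may be read as inner expectations in lower bounds and as outer expectations in upper bounds.

For convex penalties, all local minima are global and have the same fitted values, so the innermost supremum plays no role. For nonconvex penalties it is needed, since the global minimum with an $\ell_0$-penalty has the fast rate.

### 2.2 A benchmark rate

Put $D=R\sqrt n/\sigma$. For $p\ge1$, define
$$\psi(p)=\min\Big\{p,\ \ D^2,\ \ D\sqrt{\log(e+p/D)},\ \ \frac k\gamma\log\Big(e+\frac{\gamma p}k\Big)\Big\},\tag{3}$$
omitting the terms that involve $D=\infty$ or $\gamma=0$. After multiplication by $\sigma^2/n$, these are four familiar rates for a problem with $p$ covariates. They belong to least squares, the zero estimator, the Lasso without an RE condition, and the Lasso with one.

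### 2.3 Hull numbers

Let $W_1,\dots,W_N\in\mathbb R^q$, with repetitions allowed. The *hull* of a nonempty set $S\subseteq[N]$ is
$$\operatorname{hull}(S)=\Big\{j\in[N]:\ W_{jl}\le\max_{i\in S}W_{il}\ \text{ for all }l\in[q]\Big\}.$$
The *hull number* is
$$h(N,q,s)=\min_{W_1,\dots,W_N\in\mathbb R^q}\ \max_{1\le|S|\le s}|\operatorname{hull}(S)|.$$
For example, $h(N,0,s)=h(N,1,s)=N$. An ordering and its reverse give $h(N,2,1)=1$.

**Proposition 1.** *The hull numbers satisfy the following bounds.*

*(a)* $h(N,q,2)\ge N\,8^{-2^q}$.

*(b) For $s\ge2$,*
$$\log_2\frac N{h(N,q,s)}\le\frac{288\,q}s+3\cdot2^{\,q/2^{\lfloor s/12\rfloor}}.$$

*(c) If $b\ge1$ is an integer and $q\ge s2^s\log(2b)$, then $h(N,q,s)\le s\lceil N2^{-b}\rceil$.*

*(d)* $h(N,q,s)\le4s+eN2^{-\lfloor q/(4s)\rfloor}$.

The problem of making every hull trivial goes back to Dushnik [8], and was studied by Spencer [18] and Kierstead [14] in the theory of order dimension. Part (a) is a form of a theorem of Bárány and Lehel [1]. Part (c) uses the construction that Spencer attributes to Hajnal; see also [16, Lemma 5]. Part (d) is the usual random construction of list-disjunct matrices in group testing [12]. Part (b) is a density counterpart of Kierstead's lower bounds, for which we know no reference. Appendix B proves all four parts.

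## 3 Main results

### 3.1 Lower bounds

The first theorem compares $q$ oracle-tuned parameters with the benchmark (3).

**Theorem 1.** *Let $16\le d\le n$, $R\ge8\sigma/\sqrt n$ and $\gamma\in[0,1]$.*

*(a) If $k\ge2$, then $\mathcal R_1\gtrsim\frac{\sigma^2}n\psi(d)$.*

*(b) If $k\ge4$ and $d\,8^{-2^q}\ge16$, then*
$$\mathcal R_q\gtrsim\frac{\sigma^2}n\,\psi\big(d\,8^{-2^q}\big).$$

*(c) There is a universal $c_0>0$ such that, if $q\le c_0k$ and $R\ge\sigma k\sqrt{\log(ed/k)/n}$, then $\mathcal R_q\gtrsim\frac{\sigma^2}n\psi(d)$.*

Part (a) is matched by Theorem 3 below, so $\mathcal R_1\asymp\sigma^2\psi(d)/n$ under its assumptions. For $d\le n$, this removes the two discrepancies noted after Corollary 1 in the arXiv version of [19]. The logarithm is necessary, and the dependence on the restricted eigenvalue is $1/\gamma$, as in the upper bound of [4]. We have not compared part (a) with the journal version of [19], and we treat it only as a baseline. The contribution of this paper concerns $q\ge2$.

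Part (b) says that any fixed number of parameters changes the worst-case risk by at most a constant factor, which depends on $q$. This holds uniformly in $k$, $R$ and $\gamma$ within the stated ranges. The radius condition in part (c) says that the slow rate is no smaller than the fast rate.

The next theorem reaches larger values of $q$. When the radius is finite, it loses a power of $k$.

**Theorem 2.** *Let $2\le k\le d\le n$, $\gamma=0$ and $R\ge432\,k^3\sigma/\sqrt n$. With $s=\lfloor k/2\rfloor$,*
$$\mathcal R_q\gtrsim\min\Big\{\frac{\sigma^2}n\big(h(\lfloor d/2\rfloor,q,s)-s\big),\ \ \frac{\sigma R}{k^3\sqrt n}\Big\}.$$

If $d>n\ge k$ and $\gamma=0$, both theorems remain true with $n$ in place of $d$. It suffices to append zero columns to the designs in the proofs.

### 3.2 An upper bound for every design

**Theorem 3.** *Let $X$ be any column-normalized $n\times d$ matrix, let $q\ge1$, and put $p=h(d,q-1,k)$. There are weighted $\ell_1$-norms $\rho^1,\dots,\rho^q$, depending only on $(X,k,q)$, whose minimizers $\widehat\theta_\lambda$ in (1) have the following properties.*

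*(a) If $X$ satisfies the $\gamma$-RE condition, then for all $\theta^*\in\mathbb B_0(k)\cap\mathbb B_1(R)$,*
$$\mathbb E\inf_\lambda\frac1n\|X(\widehat\theta_\lambda-\theta^*)\|_2^2\lesssim\frac{\sigma^2}n\psi(p).$$

*(b) There is a rule $\widehat\lambda$, computed from $(y,X,\sigma,k)$ by exhaustive search, such that for all $\theta^*\in\mathbb B_0(k)$,*
$$\mathbb E\,\frac1n\|X(\widehat\theta_{\widehat\lambda}-\theta^*)\|_2^2\lesssim\frac{\sigma^2}n\Big(p+k\log\frac{ed}k\Big).$$

Since the oracle knows the support, the bound in (a) can fall below the minimax risk. Part (b) shows that the fast rate does not rely on this knowledge.

For $R=\infty$, $\gamma=0$ and $2\le k\le d\le n$, Theorems 2 and 3 place the risk between two hull numbers, for every $q$:
$$h\big(\lfloor d/2\rfloor,q,\lfloor k/2\rfloor\big)-\lfloor k/2\rfloor\ \lesssim\ \frac n{\sigma^2}\,\mathcal R_q\ \lesssim\ h(d,q-1,k).$$

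### 3.3 The number of parameters needed

**Corollary 1.** *Let $d=n\ge C$, $k\ge4$, $R=\sigma$ and $\gamma=0$. Then*
$$\mathcal R_q\asymp\sigma^2\sqrt{\frac{\log n}n}\quad\text{for }1\le q\le\log_2\log_2n-3,$$
$$\mathcal R_q\lesssim\frac{\sigma^2k}n\quad\text{for }q\ge Ck2^k\log\log n.$$

**Corollary 2.** *Let $d=n\ge C$, $4\le k\le\sqrt n$ and $\gamma=0$.*

*(a) If $q\le c\min\{2^{k/36}\log\log n,\ k\log n\}$ and $432\,k^3\sigma/\sqrt n\le R\le\infty$, then*
$$\mathcal R_q\gtrsim\min\Big\{\sigma^2n^{-1/10},\ \frac{\sigma R}{k^3\sqrt n}\Big\}.$$

*(b) If $q\ge C\min\{k2^k\log\log n,\ k\log n\}$, then on every design the estimator of Theorem 3(b) attains the fast rate over $\mathbb B_0(k)$.*

In particular, for $C\log\log n\le k\le\sqrt n$ and $R=\infty$, the number of parameters needed is of order $k\log n$. This is also the number of bits needed to name the support. In that regime, an oracle-chosen real number is worth only a bounded number of bits.

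**Remark (cancellation).** These thresholds depend on the coefficients in (1) being nonnegative. Suppose instead that $\lambda$ may be any real vector for which $\sum_l\lambda_l\rho^l\in\mathcal F$. The proof of Theorem 1(c) applies without change. Conversely, the weights $\omega_j=\Lambda\prod_{i\in S}(j-i)^2$ are linear combinations of the $2k+1$ sequences $1,j,\dots,j^{2k}$. They satisfy condition (8) below with $H=S$, which is all that the proof of Theorem 3(b) needs. With cancellation, the threshold in Corollary 2 for $R=\infty$ is therefore of order $k$.

## 4 Proofs

We first change units. Replace $X$ by $X/\sqrt n$, $\theta$ by $\sqrt n\theta/\sigma$ and $y$ by $y/\sigma$, and multiply (1) by $n/(2\sigma^2)$. This preserves $\mathcal F$, and for weighted $\ell_1$-norms it only rescales $\lambda$.

From now on, the columns have norm at most one, $w\sim N(0,I_n)$, and the radius is $D$. The criterion is
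$$\tfrac12\|y-X\theta\|_2^2+\sum_l\lambda_l\rho^l(\theta),$$
and the *error* of $\theta$ is $\|X(\theta-\theta^*)\|_2^2$. Errors are multiplied by $\sigma^2/n$ to return to the original units.

### 4.1 Reduction to hull numbers

The use of nearly singular $2\times2$ blocks, and the dichotomy between missing the signal and fitting the noise, come from [19]. The new step is the placement of the signal.

Fix parameters with
$$0<\epsilon\le1,\qquad1\le B\le G,\qquad\epsilon t\ge2G.\tag{4}$$
Let $X$ be block diagonal with $N=\lfloor d/2\rfloor$ copies of
$$A=\frac1{\sqrt2}\begin{pmatrix}1&-1\\ \epsilon&\epsilon\end{pmatrix}.$$
Add a $1\times1$ block equal to one if $d$ is odd, and then add $n-d$ zero rows. The columns have norm at most one and the smallest singular value is $\epsilon$. Hence the $\gamma$-RE condition holds whenever $\epsilon^2\ge\gamma$.

On each block, $\theta^*$ will equal either $u^*=(t,t)$, for a *signal block*, or $u^*=(0,0)$, for a *null block*. The criterion splits into block criteria
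$$\ell(u)=\tfrac12\|A(u-u^*)-g\|_2^2+\phi_1(u_1)+\phi_2(u_2).$$
Here $g\sim N(0,I_2)$ is the noise of the block, and $\phi_1,\phi_2$ are the combined penalties on its two coordinates. Each block criterion is coercive and lower semicontinuous, so it has a global minimum. Any choice of one local minimum per block is a local minimum of the full criterion, and the block errors add.

Associate with block $i$ the vector $W_i\in[0,\infty)^q$ given by
$$W_{il}=\rho^l_{2i-1}(G)+\rho^l_{2i}(G).$$
The *load* of the block is $\langle\lambda,W_i\rangle=\phi_1(G)+\phi_2(G)$.

Call a block *quiet* if $\|g\|_2\le G/6$. Call it *loud* if $37B\le g_1\le38B$ and $0\le g_2\le B$. Bounding the normal density from below shows that the probability $\pi_B$ of being loud satisfies
$$\pi_B\ge e^{-1000B^2}.\tag{5}$$

**Lemma 1.** *A quiet signal block with load at least $6\epsilon^2tG$ has a local minimum with error at least $\epsilon^2t^2/4$.*

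**Lemma 2.** *In a loud null block with load at most $24B^2$, every global minimum has error at least $B^2/1600$.*

Both lemmas are proved in Appendix A. They combine as follows.

**Lemma 3.** *Let $s\ge1$ and $1\le m\le N$ be integers. Assume (4) and $s\epsilon^2tG\le4B^2$. For any $\rho^1,\dots,\rho^q\in\mathcal F$, there is a vector $\theta^*$ with at most $2sm$ nonzero entries, all equal to $t$, such that*
$$\mathbb E\inf_\lambda\sup_{\theta\in\widehat\Theta_\lambda}\|X(\theta-\theta^*)\|_2^2\gtrsim m\,\mathbb P(\|g\|_2\le G/6)^s\,\min\Big\{\epsilon^2t^2,\ B^2\pi_B\big(h(\lfloor N/m\rfloor,q,s)-s\big)\Big\}.$$

*Proof.* Form $m$ disjoint groups of $\lfloor N/m\rfloor$ blocks. In each group, choose a set $S$ of at most $s$ blocks whose hull within the group has size at least $h(\lfloor N/m\rfloor,q,s)$. Make these the signal blocks, and set all other entries of $\theta^*$ to zero.

Fix a group, and let $Y$ be the number of loud blocks in $\operatorname{hull}(S)\setminus S$. Suppose that all blocks of $S$ are quiet, and consider any $\lambda$. If some block of $S$ has load at least $6\epsilon^2tG$, then Lemma 1 applies to it. Otherwise, since $\lambda$ and the $W_i$ are nonnegative, each $j\in\operatorname{hull}(S)$ satisfies
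$$\langle\lambda,W_j\rangle\le\sum_{i\in S}\langle\lambda,W_i\rangle\le6s\epsilon^2tG\le24B^2.$$
Lemma 2 then applies to $Y$ blocks.

Put $\xi=\epsilon^2t^2/B^2\ge1$. In either case, the group has a local minimum with error at least $\frac{B^2}{1600}\min\{\xi,Y\}$. This bound does not involve $\lambda$.

The variable $Y$ is binomial and is independent of the noise on $S$. If $\mu$ is its mean, then
$$\mathbb Ee^{-Y/\xi}\le\exp\big(-\mu(1-e^{-1/\xi})\big)\le e^{-\mu/(2\xi)}.$$
It follows that
$$\mathbb E\min\{\xi,Y\}\ge\xi\,\big(1-\mathbb Ee^{-Y/\xi}\big)\ge\tfrac14\min\{\xi,\mu\}.$$
Summing over the groups proves the lemma. ∎

### 4.2 Proof of Theorem 1

Let $p=d$ in parts (a) and (c), and let $p=d\,8^{-2^q}$ in part (b).

**Choice of scales.** We claim that there are numbers $x$ and $\tau$ with
$$1\le x\le\min\{p,k/\gamma\},\qquad1\le\tau^2\le\log(ep/x),\qquad x\tau\le D,\qquad x\tau^2\ge\tfrac12\psi(p).\tag{6}$$
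The function $F(x)=x\sqrt{\log(ep/x)}$ is increasing on $[1,p]$. If $D<F(1)$, take $x=1$ and $\tau=D$.

Otherwise, let $x$ be the largest point of $[1,\min\{p,k/\gamma\}]$ with $F(x)\le D$. Set $\tau^2=\log(ep/x)$, which is at least $\frac12\log(e+p/x)$. Then $x=p$, or $x=k/\gamma$, or $x\tau=D$. In the first two cases, $x\tau^2$ is at least half of the corresponding term of (3). In the third case $x\le D$, so
$$x\tau^2=D\tau\ge\tfrac12D\sqrt{\log(e+p/D)}.$$
This proves (6).

In all three parts we take
$$G=B=\max\{1,\tau/32\},\qquad t=2B/\epsilon^2,$$
with $\epsilon\le1$ chosen below. Then (4) holds, $\epsilon^2tG=2B^2$, and $\epsilon^2t^2=4B^2/\epsilon^2$. A block is quiet with probability bounded away from zero. By (5) and (6),
$$p\,\pi_B\ge p\,e^{-1000-\tau^2}\gtrsim x.\tag{7}$$
Since $B^2x\gtrsim\psi(p)$, it suffices to show that the expected error is $\gtrsim B^2x$.

**Parts (a) and (b).** Take $s=1$ in (a) and $s=2$ in (b). Put
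$$x'=\max\{1,\lfloor x/32\rfloor\},\qquad m=\min\{x',\lfloor k/(2s)\rfloor\},\qquad\epsilon^2=m/x'.$$
Lemma 3 applies because $s\epsilon^2tG\le4B^2$. Its vector $\theta^*$ is $k$-sparse. We check the other two constraints.

If $m=x'$, then $\epsilon^2=1\ge\gamma$. If $m<x'$, then $m\ge k/8$ and $x'\le x/32$, so $\epsilon^2\ge k/x\ge\gamma$.

Next, $\|\theta^*\|_1\le4mt=8x'B$. If $x'=B=1$, this is at most $D$ by assumption. Otherwise $x'B\le x\tau/32$, and it is at most $D$ by (6).

We have $\lfloor N/m\rfloor\ge d/(4m)$. The identity $h(\cdot,1,1)=\cdot$ in (a), and Proposition 1(a) in (b), therefore give $h(\lfloor N/m\rfloor,q,s)\ge p/(4m)$. Since $m\le p/16$, subtracting $s$ leaves at least $p/(8m)$. By Lemma 3 and (7), the expected error is at least a constant times
$$B^2\min\{x',\,p\,\pi_B\}\gtrsim B^2x.$$

**Part (c).** The radius assumption says that $D\ge F(k)$, so $x\ge k$. Take $\epsilon^2=k/x\in[\gamma,1]$, and choose $m=\lfloor k/32\rfloor$ signal blocks uniformly at random. Then $\theta^*$ is $k$-sparse and $\|\theta^*\|_1=2mt\le Bx/8\le D$. Note that $k\ge1/c_0$, which we may take to be large.

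Let $S_0$ be the set of quiet signal blocks, and let $U$ be the set of loud null blocks. Their sizes are binomial. By (7), their means are at least $c_1k$ and $c_1x$ respectively, for a universal $c_1>0$. Given its size, each of these sets is a uniform random subset of $[N]$.

The sets
$$\mathcal L_\lambda=\{i:\langle\lambda,W_i\rangle<12B^2\}$$
are cut out by half-spaces of $\mathbb R^q$, so they form a class of VC dimension at most $q+1$. For a uniform random subset $V\subseteq[N]$ of size $v$, this gives
$$\mathbb E\sup_\lambda\Big|\frac{|V\cap\mathcal L_\lambda|}v-\frac{|\mathcal L_\lambda|}N\Big|\le C\sqrt{\frac{q+1}v}.$$
For $v$ independent draws, this is the standard VC inequality [5, Chapter 13]. It passes to subsets by Hoeffding's comparison [11]. Indeed, complete the set of drawn values at random to a set $V$ of size $v$. Given $V$, the expected empirical measure of the draws is uniform on $V$, so Jensen's inequality applies.

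If $c_0$ is small enough, Chebyshev's and Markov's inequalities show that the following both hold with probability at least $1/2$:

- $|S_0|\ge c_1k/2$ and $|U|\ge c_1x/2$;
- the supremum above is at most $1/4$ for $V=S_0$ and for $V=U$.

On this event, consider any $\lambda$. If $|\mathcal L_\lambda|\le N/2$, then Lemma 1 applies to at least $|S_0|/4$ blocks, each with error at least $B^2x/k$. Otherwise Lemma 2 applies to at least $|U|/4$ blocks. Either way, some local minimum has error $\gtrsim B^2x$. The expected error is thus $\gtrsim B^2x$ on average over the signal, and hence for some fixed signal. ∎

### 4.3 Proof of Theorem 2

We may assume that $D$ is finite, since the case $D=\infty$ follows by using a sufficiently large finite radius. Apply Lemma 3 with
$$m=B=1,\qquad G=12s^{1/3},\qquad t=\frac D{2s},\qquad\epsilon^2=\frac8{DG}\le1.$$
Then $s\epsilon^2tG=4$ and $\|\theta^*\|_1\le D$. Since $D\ge432k^3\ge3456s^3$,
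$$\epsilon^2t^2=\frac D{6s^{7/3}}\ge576s^{2/3}=4G^2,$$
so (4) holds. Finally,
$$\mathbb P(\|g\|_2\le G/6)^s\ge1-s\,e^{-2s^{2/3}}\ge\tfrac12.$$
The expected error is therefore $\gtrsim\min\{D/k^3,\ h(N,q,s)-s\}$. ∎

### 4.4 Proof of Theorem 3

**The penalties.** Choose $W_1,\dots,W_d\in\mathbb R^{q-1}$ attaining $p=h(d,q-1,k)$. Replacing the entries by their ranks, with ties preserved, we may assume that they are integers.

For $H\subseteq[d]$, let $X_H^+$ be the pseudoinverse of the corresponding submatrix, and let $P_H$ be the projection onto its column span. Choose $\kappa\ge1$ such that $\|X_H^+z\|_1\le\kappa\|z\|_2$ for all $H$ and $z$. Put $\Lambda=n+6d$ and $K=q\kappa\Lambda$, and define
$$\rho^l(\theta)=\sum_{j=1}^dK^{W_{jl}}|\theta_j|\quad(l<q),\qquad\rho^q(\theta)=\|\theta\|_1.$$

Given a set $S$ of size $k$, put $H=\operatorname{hull}(S)$, so that $|H|\le p$. For $l<q$, let
$$\lambda_l(S)=(q\kappa)^{-1}K^{-\max_{i\in S}W_{il}}.$$
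The resulting weights $\omega_j=\sum_{l<q}\lambda_l(S)K^{W_{jl}}$ satisfy
$$\omega_j\le1/\kappa\quad(j\in H),\qquad\omega_j\ge\Lambda\quad(j\notin H).\tag{8}$$
We will use the first-order condition for a minimizer $\widehat\theta$. It states that, for every $\theta'$,
$$\langle y-X\widehat\theta,\ X(\theta'-\widehat\theta)\rangle\le\sum_j(\omega_j+\lambda_q)\big(|\theta'_j|-|\widehat\theta_j|\big).\tag{9}$$

**Least squares on the hull.** Take $\lambda_q=0$, and write
$$r=y-P_Hy,\qquad v=P_Hy-X\widehat\theta,\qquad a=\|\widehat\theta_{H^c}\|_1.$$
Let $\theta'=\widehat\theta_H+X_H^+(P_Hy-X\widehat\theta_H)$, viewed as a vector supported on $H$. Then $X\theta'=P_Hy$ and $\|\theta'-\widehat\theta_H\|_1\le\kappa(\|v\|_2+a)$. Conditions (8) and (9) give
$$\|v\|_2^2+\langle r,v\rangle\le\|v\|_2-(\Lambda-1)a.$$

The vector $r$ is orthogonal to the columns in $H$, so $|\langle r,v\rangle|\le a\|r\|_2$. Hence $\|v\|_2\le1$ whenever $\|r\|_2\le\Lambda-1$. In all cases, Cauchy–Schwarz gives $\|v\|_2\le1+\|r\|_2$. Together these imply
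$$\|v\|_2\le1+\|r\|_2^2/(\Lambda-1).$$
This bound is deterministic, so $S$ may depend on the data. Since $\mathbb E\|w\|_2^4=n(n+2)\le(\Lambda-1)^2$, we conclude that
$$\mathbb E\|X\widehat\theta-P_Hy\|_2^2\le4\quad\text{provided that }\|r\|_2\le\|w\|_2\text{ almost surely.}\tag{10}$$

**Part (b).** Let $S^*$ be a set of size $k$ containing the support of $\theta^*$. Let $S$ minimize $\|y-P_Sy\|_2$ over sets of size $k$, and use $\lambda(S)$ with $\lambda_q=0$. Then $\|r\|_2\le\|y-P_{S^*}y\|_2\le\|w\|_2$, so (10) applies.

The vector $z=P_Hy-X\theta^*$ lies in the span of the columns in $H\cup S^*$, and $\|w-z\|_2\le\|w\|_2$. Hence $\|z\|_2\le2\|P_{H\cup S^*}w\|_2$.

There are at most $\binom dk$ possible sets $H$. For each fixed one, $\mathbb E\exp(\|P_{H\cup S^*}w\|_2^2/4)\le2^{(p+k)/2}$. Jensen's inequality yields $\mathbb E\|z\|_2^2\lesssim p+k\log(ed/k)$, which proves (b).

**Part (a).** Take $S=S^*$. We obtain the four terms of (3) from different values of $\lambda_q$.

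For $\lambda_q=0$, we have $P_Hy-X\theta^*=P_Hw$, so (10) bounds the expected error by $8+2p$. For $\lambda_q>\|X^\top y\|_\infty$, the estimate is zero and its error is at most $D^2$.

The other two terms come from the usual Lasso argument [4], with the tuning parameter allowed to fall below the universal threshold, as in [3]. Let $\lambda_q=4\tau$ with $\tau\ge1$. The total weights $\bar\omega_j=\omega_j+4\tau$ are at least $4\tau$ everywhere, at most $5\tau$ on $H$, and at least $\Lambda$ off $H$. Define
$$\mathcal K=\{z:\ |\langle X_j,z\rangle|\le\bar\omega_j/4\text{ for all }j\},\qquad f=\operatorname{dist}(w,\mathcal K).$$
Šidák's inequality [17] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Therefore
$$\log\frac1{\mathbb P(w\in\mathcal K)}\le-\sum_j\log\big(1-e^{-\bar\omega_j^2/32}\big)\le2pe^{-\tau^2/2}+2.$$
The distance $f$ is a 1-Lipschitz function of $w$. Gaussian concentration [5] gives $\mathbb P(f=0)\le e^{-(\mathbb Ef)^2/2}$ and $\operatorname{Var}f\le1$. Hence
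$$\mathbb Ef^2\le4pe^{-\tau^2/2}+5.\tag{11}$$

Put $\Delta=\widehat\theta-\theta^*$ and apply (9) with $\theta'=\theta^*$. Splitting $w$ into its projection onto $\mathcal K$ and a remainder of norm $f$ gives
$$\|X\Delta\|_2^2\le f\|X\Delta\|_2+T,\qquad T=\sum_j\bar\omega_j\Big(\tfrac14|\Delta_j|+|\theta^*_j|-|\widehat\theta_j|\Big).$$
The triangle inequality gives both
$$T\le7\tau D\qquad\text{and}\qquad T\le7\tau\|\Delta_S\|_1-3\tau\|\Delta_{S^c}\|_1.$$
If $T>0$, the second bound puts $\Delta$ in the RE cone, and so $T\le7\tau\sqrt{k/\gamma}\,\|X\Delta\|_2$. With (11), we obtain
$$\mathbb E\|X\Delta\|_2^2\lesssim1+pe^{-\tau^2/2}+\min\{\tau D,\ \tau^2k/\gamma\}.$$

The choice $\tau^2=2\log(e+\gamma p/k)$ gives the fourth term of (3). The choice $\tau^2=2\log(e+p/D)$ gives the third term when $D\ge1$. When $D<1$, the third term exceeds $D^2$ and is not needed. ∎

### 4.5 Proofs of the corollaries

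By Proposition 1(c) with $b=\lceil\log_2n\rceil$, we have $h(n,q-1,k)\le k$ once $q\ge Ck2^k\log\log n$. By Proposition 1(d), we have $h(n,q-1,k)\le4k+e$ once $q\ge Ck\log n$. Theorem 3 now gives the second claim of Corollary 1 and Corollary 2(b).

For the first claim of Corollary 1, note that $D=\sqrt n$ and $n\,8^{-2^q}\ge n^{5/8}$. For $n^{5/8}\le p\le n$, we have $\psi(p)\asymp\sqrt{n\log n}$. Since $\psi$ is nondecreasing, Theorems 1(b) and 3(a) give matching bounds.

For Corollary 2(a), we have $s=\lfloor k/2\rfloor\ge k/3$ and $2^{\lfloor s/12\rfloor}\ge2^{k/36}/2$. The right side of Proposition 1(b) is thus at most
$$864c\log n+3\cdot2^{2c\log\log n}\le\tfrac1{20}\log_2n,$$
provided that $c$ is small and $n$ is large. It follows that
$$h(\lfloor n/2\rfloor,q,s)-s\ge\lfloor n/2\rfloor n^{-1/20}-\sqrt n\ge n^{9/10}.$$
Theorem 2 completes the proof. ∎

## 5 Discussion

For fixed $k\ge4$ and $d=n$, the slow-rate bound of [19] extends from one oracle-tuned parameter to order $\log\log n$ of them, and no further. For larger $k\le\sqrt n$ and unrestricted radius, the number of parameters needed for the fast rate grows exponentially in $k$ until it reaches order $k\log n$.

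The upper bound does not give a polynomial-time estimator. Each program (1) in Theorem 3 is convex, but the tuning rule solves best subset selection. In the $\log\log n$ construction, the weights also span an exponentially large range.

Three cases are not settled here.

1. **Sparsity two or three.** For $k\in\{2,3\}$ and $q\ge2$, our lower bounds give nothing, because $h(N,2,1)=1$.
2. **Large sparsity with finite radius.** Theorem 1(c) gives the exact rate for $q\le c_0k$. Between that point and order $k\log n$, Theorem 2 loses a factor of $k^3$. Removing it appears to require a hull number in which the oracle may discard a small fraction of the support.
3. **Superpolynomial dimension.** For $d>n$, our lower bounds use only $n$ columns. The thresholds keep their order when $d$ is polynomial in $n$, but we do not determine them for larger $d$.

## Appendix A. Proofs of the block lemmas

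### A.1 Proof of Lemma 1

Exchanging the two coordinates and changing the sign of $g_1$ if necessary, we may assume that $\phi_1(G)\ge3\epsilon^2tG$. Put $a=\sqrt2g_1$ and $b=2\epsilon t+\sqrt2g_2$. Then
$$\ell(u)=\tfrac14(u_1-u_2-a)^2+\tfrac14\big(\epsilon(u_1+u_2)-b\big)^2+\phi_1(u_1)+\phi_2(u_2).$$
Since the block is quiet, (4) gives $|a|\le G/4$ and $0<b<3\epsilon t$.

Let $\widehat u$ minimize $\ell$ over the closed half-plane $\{u_1\le G\}$. We show that no boundary point $(G,z)$ can be a minimizer.

- If $z\ge G/2$, move to $(0,z-G)$. The first quadratic term is unchanged, and the second increases by at most $\epsilon bG$. The term $\phi_2$ does not increase, because $|z-G|\le z$.
- If $z<G/2$, move to $(0,0)$. The first quadratic term does not increase, because $G-z-a>G/4\ge|a|$. The second increases by at most $\frac12\epsilon b(G+z)\le\epsilon bG$. Again $\phi_2$ does not increase.

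In both cases $\phi_1$ falls by $\phi_1(G)\ge3\epsilon^2tG>\epsilon bG$, so $\ell$ strictly decreases.

Thus $\widehat u_1<G$, and $\widehat u$ is a local minimum on $\mathbb R^2$. The smallest singular value of $A$ is $\epsilon$, and $t\ge2G$. Therefore
$$\|A(\widehat u-u^*)\|_2^2\ge\epsilon^2(t-G)^2\ge\epsilon^2t^2/4.\qquad∎$$

### A.2 Proof of Lemma 2

Since $B\le G$, we have $\phi_1(B)\le24B^2$. A global minimum $\widehat u$ therefore satisfies
$$-\langle g,A\widehat u\rangle\le\ell(\widehat u)-\tfrac12\|g\|_2^2\le\ell(B,0)-\tfrac12\|g\|_2^2\le\Big(\frac12-\frac{37}{\sqrt2}+24\Big)B^2\le-B^2.$$
A loud block has $\|g\|_2\le40B$. Cauchy–Schwarz then gives $\|A\widehat u\|_2\ge B/40$. ∎

## Appendix B. Proof of Proposition 1

### B.1 Proof of part (a)

Let $M=2^{2^q}+1$, and draw $V_1,\dots,V_M$ independently and uniformly from the list $W_1,\dots,W_N$. For $i<j$, put
$$T_{ij}=\{l:V_{il}\le V_{jl}\},\qquad\mathcal C_j=\{T_{ij}:i<j\}.$$
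There are only $2^{2^q}$ families of subsets of $[q]$, so $\mathcal C_j=\mathcal C_{j'}$ for some $j<j'$. Then $T_{jj'}=T_{ij}$ for some $i<j$. For $l$ in this set we have $V_{jl}\le V_{j'l}$, and for $l$ outside it we have $V_{jl}<V_{il}$.

Thus some triple always has its middle vector below the coordinatewise maximum of the other two. All triples have the same distribution, so a union bound gives
$$\mathbb P\big(V_2\le\max\{V_1,V_3\}\text{ coordinatewise}\big)\ge\binom M3^{-1}\ge8^{-2^q}.$$
Fixing suitable values of $V_1$ and $V_3$ proves the claim. ∎

### B.2 Proof of part (b)

Say that $S$ *covers* $j$ in coordinate $l$ if $W_{jl}\le\max_{i\in S}W_{il}$. We first show that a few points can dispose of half of the coordinates.

**Halving step.** *Let $I\subseteq[N]$ be nonempty, let $T\subseteq[q]$, and let $u\ge1$ be an integer. There are sets $S,I'\subseteq I$ and $T'\subseteq T$ with*
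$$|S|\le3u,\qquad|T'|\le|T|/2,\qquad|I'|\ge4^{-|T|/u}|I|,$$
*such that $S$ covers every $j\in I'$ in every coordinate of $T\setminus T'$.*

We may assume that $T$ is nonempty. Draw $4u$ indices independently and uniformly from $I$. Let $S$ consist of the first $3u$, and let $J$ be the tuple of the last $u$.

Let $T_J$ be the set of coordinates in $T$ where the maximum over $J$ strictly exceeds the maximum over $S$. By exchangeability, each coordinate lies in $T_J$ with probability at most $1/4$. Hence $|T_J|\le|T|/2$ with probability at least $1/2$.

We can therefore fix $S$, and a set $T'$ of size at most $|T|/2$, such that
$$\mathbb P(T_J=T'\mid S)\ge2^{-|T|-1}\ge4^{-|T|}.$$
Let $I'$ consist of the indices in $I$ that $S$ covers throughout $T\setminus T'$. When $T_J=T'$, all $u$ entries of $J$ lie in $I'$. Thus $(|I'|/|I|)^u\ge4^{-|T|}$, which proves the halving step.

**Iteration.** Start with $I=[N]$ and $T=[q]$. Apply the step $r=\lfloor s/12\rfloor$ times, using
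$$u_i=\big\lceil(2/3)^is/36\big\rceil,\qquad i=0,\dots,r-1.$$
If $r=0$, no points are used. Otherwise the number used is at most $s/4+3r\le s/2\le s-2$. The binary logarithm of $|I|$ falls by at most
$$\sum_i\frac{2q2^{-i}}{u_i}\le\frac{72q}s\sum_{i\ge0}\Big(\frac34\Big)^i=\frac{288q}s.$$
At most $q/2^r$ coordinates remain. Apply part (a) to the surviving indices in those coordinates, using two more points. The union of all the chosen points has a hull of the required size. ∎

### B.3 Proof of part (c)

Draw $\xi_1,\dots,\xi_q$ independently and uniformly from $\{0,1\}^b$. There are at most $(2b)^s$ ways to prescribe the values of between one and $s$ bits. Since $(2b)^s(1-2^{-s})^q<1$, we can fix the $\xi_l$ so that every prescription is met by one of them.

Give each $j\in[N]$ a label $z_j\in\{0,1\}^b$, using each label at most $\lceil N2^{-b}\rceil$ times. Let $W_{jl}$ be the integer with binary digits $z_j\oplus\xi_l$.

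Suppose that $z_j\ne z_i$ for every $i\in S$. For each such $i$, consider the most significant position where the two labels differ. Some $l$ makes $z_j\oplus\xi_l$ equal to one at all of these positions. Then $W_{jl}>W_{il}$ for every $i\in S$, so $j\notin\operatorname{hull}(S)$. Thus at most $s$ labels occur in the hull. ∎

### B.4 Proof of part (d)

Let $r=\lfloor q/(4s)\rfloor$. The claim is trivial if $r=0$. Otherwise give each $j$ an independent uniform word in $[4s]^r$. Let $W_j$ be the concatenation of the indicator vectors of its $r$ letters, padded with zeros.

If $|S|\le s$, the words of $\operatorname{hull}(S)$ lie in a product $A_1\times\dots\times A_r$ with each $|A_i|\le s$. There are at most $2^{4sr}$ such products, and each contains a random word with probability at most $4^{-r}$.

Let $m$ be the least integer exceeding $4s+eN2^{-r}$. A fixed product contains the words of at least $m$ indices with probability at most
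$$\big(eN4^{-r}/m\big)^m\le2^{-rm}<2^{-4sr}.$$
By a union bound, there is a choice of words for which every hull has size at most $m-1$. ∎

## References

1. I. Bárány and J. Lehel. Covering with Euclidean boxes. *European J. Combin.* 8, 113–119, 1987.
2. P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
3. P. C. Bellec, G. Lecué and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46, 2018.
4. P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 2009.
5. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
6. A.-L. Boulesteix, R. De Bin, X. Jiang and M. Fuchs. IPF-LASSO: integrative $L_1$-penalized regression with penalty factors for prediction based on multi-omics data. *Comput. Math. Methods Med.*, 2017.
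7. A. S. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23, 2017.
8. B. Dushnik. Concerning a certain set of arrangements. *Proc. Amer. Math. Soc.* 1, 1950.
9. J. Feng and N. Simon. An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.
10. R. Foygel and N. Srebro. Fast-rate and optimistic-rate error bounds for $L_1$-regularized regression. Preprint, 2011.
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
12. P. Indyk, H. Q. Ngo and A. Rudra. Efficiently decodable non-adaptive group testing. *SODA*, 2010.
13. J. A. Kelner, F. Koehler, R. Meka and D. Rohatgi. Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824.
14. H. A. Kierstead. On the order dimension of 1-sets versus $k$-sets. *J. Combin. Theory Ser. A* 73, 1996.
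15. G. Raskutti, M. J. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57, 2011.
16. A. Scott and D. R. Wood. Better bounds for poset dimension and boxicity. arXiv:1804.03271.
17. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.
18. J. Spencer. Minimal scrambling sets of simple orders. *Acta Math. Acad. Sci. Hungar.* 22, 1971.
19. Y. Zhang, M. J. Wainwright and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* 11, 752–799, 2017. Statements are quoted from arXiv:1503.03188.
20. H. Zou and T. Hastie. Regularization and variable selection via the elastic net. *J. R. Stat. Soc. Ser. B* 67, 2005.
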